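\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Exact Population Stationarity Rate of SGD\\
under $\beta$-Heavy-Tailed Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Stochastic gradient descent (SGD) is run on a finite training set, but it is
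judged by the population risk. For smooth nonconvex losses in dimension $d$,
with $n$ examples and $\beta$-heavy-tailed gradient noise, Tong, Ikeda and
Kawasumi bound the weighted average squared population gradient by
$\sqrt{d/n}$ times a superlogarithmic tail factor. We determine the exact
worst-case rate. For the same algorithm, and with one of their assumptions
removed, we prove the high-probability bound
\[
  O\left(\min\left\{\frac{d\log n}{n},\
  \Big(\frac{d\log n}{n^2}\Big)^{1/3},\ n^{-2/5}\right\}\right).
\]
It is polynomially smaller in every dimension and has no tail factor. For
$d\ge6$ we prove a lower bound that matches it up to a constant, for every
horizon and every nonincreasing step-size schedule. In particular, in high
dimension SGD with replacement cannot attain the $n^{-1/2}$ rate of one-pass SGD.
\end{abstract}

\section{Introduction}

When SGD samples from a fixed training set, its updates are unbiased for the
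empirical gradient and not for the population gradient. A longer run reduces
the empirical gradient, but it also lets the iterates adapt to the sample. For
nonconvex losses, the basic question is how small the population gradient can
be made by the best choice of horizon and step sizes.

\citet{tong} study this question under $\beta$-heavy-tailed noise, an Orlicz
condition that admits lognormal tails. Let $\cL$ be the population risk, $w_t$
the iterates and $\eta_t$ the step sizes, and put
\[
  \Sigma_1:=\sum_{t\le T}\eta_t,\qquad \Sigma_2:=\sum_{t\le T}\eta_t^2,\qquad
  \cG_T:=\frac1{\Sigma_1}\sum_{t\le T}\eta_t\|\nabla\cL(w_t)\|^2 .
\]
Their main result (Theorem~3.3 there) says that, with probability $1-\delta$,
\begin{equation}\label{eq:old}
  \cG_T=O\left(e^{2\log^{1/\beta}(T/\delta)}\big(\log(e/\delta)+\Sigma_2\big)
  \Big(\frac1{\Sigma_1}+\frac{(1+\Sigma_1)(d+\log(1/\delta))}{n}\Big)\right).
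\end{equation}
No schedule makes the right-hand side smaller than order $\sqrt{d/n}$. We show
that the true rate is
\begin{equation}\label{eq:rho}
  \rho=\rho(n,d):=\min\left\{\frac{d\log n}{n},\
  \Big(\frac{d\log n}{n^2}\Big)^{1/3},\ n^{-2/5}\right\}.
\end{equation}
A geometric mean of the first two entries gives
$\rho\le n^{-1/4}\sqrt{\log n}\cdot\sqrt{d/n}$. The gain is therefore
polynomial for every $d$, and $\rho\to0$ even when $d\gg n$.

\paragraph{Contributions.}
\begin{itemize}
\item We sharpen both ingredients of \eqref{eq:old}. The optimization bound
  needs no cap on the empirical gradient, and its tail factor does not grow
  with $T$ (Theorem~\ref{thm:opt}). In the generalization bound, the length of
  the trajectory enters the leading term only through a logarithm. For
  $T\le n/2$ this term gains a further factor $T/n$ (Theorem~\ref{thm:gen}).
\item We combine the two into a bound on $\cG_T$ for general schedules
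  (Theorem~\ref{thm:main}). A tuned constant step size gives $\cG_T=O(\rho)$
  with probability $1-1/n$ (Corollary~\ref{cor:rate}).
\item We prove that no horizon and no nonincreasing schedule improves on $\rho$
  by more than a constant when $d\ge6$ (Theorem~\ref{thm:lower}). All three
  regimes in \eqref{eq:rho} are thus necessary, and so are the logarithms.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} compares these results with earlier ones.
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} states
the upper and lower bounds. All proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

\paragraph{Population stationarity of SGD.}
The approach behind \eqref{eq:old} is to confine the trajectory to a ball and
apply uniform convergence of gradients there. It goes back to \citet{leitang}
and was used for sub-Weibull noise by \citet{liliu}. It gives $\sqrt{d/n}$ up to
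logarithmic and tail factors. \citet{mei} bound the squared gradient deviation
on a ball by order $d\log n/n$, assuming sub-Gaussian population gradients
throughout the ball. Their result is the closest precedent for our first
regime. Here only the \emph{empirical} noise \emph{along the trajectory} is
controlled, and we use an empirical Bernstein argument in the style of
\citet{maurer}.

Among dimension-free results, \citet{lei} proves $\EE\|\nabla\cL\|=O(n^{-1/6})$
for a random iterate, which is $n^{-1/3}$ on our squared scale. \citet{chen}
extend that stability method to clipped and normalized SGD under low moments.
Like \citet{hardt} and \citet{lei}, we use the fact that the iterates do not
depend on examples that were never drawn. One-pass SGD, which uses a fresh
example at each step, has rate $n^{-1/2}$ \citep{ghadimi}. For convex losses,
sampling with replacement attains the optimal population risk \citep{koren}. Our
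lower bound shows that it is worse than one pass for high-dimensional nonconvex
stationarity.

\paragraph{High-probability optimization bounds.}
\citet{liu}, \citet{madden} and \citet{wu} treat sub-Gaussian, sub-Weibull and
finite-moment noise, respectively. The $\beta$-heavy-tailed class is due to
\citet{chamakh}. The proof of Theorem~\ref{thm:opt} combines the truncated
exponential moment estimate of \citet{tong} with a stopping rule for objective
plus gradient energy, as in \citet{wu}.

\paragraph{Lower bounds.}
\citet{drori} prove $T^{-1/2}$ optimization lower bounds for SGD, and the two
easy cases of our lower bound are of that kind. The main case borrows three
ideas. Gradient steps can store and decode the sample
\citep{abbe,schliserman}. Exponentially many separated directions can index the
ways of overfitting \citep{feldman}. The signs of empirical averages define a
biased statistic \citep{dwork}. The work here is to realize these ideas with
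bounded smoothness and a bounded initial gap, for an arbitrary nonincreasing
schedule, while storing order $d\log n$ bits in dimension $d$.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

The sample $S=(z_1,\dots,z_n)$ is i.i.d.\ from $P$. The loss $\ell(w;z)$ is
measurable, and differentiable in $w\in\RR^d$. The population and empirical
risks are $\cL(w):=\EE_{z\sim P}\ell(w;z)$ and
$\cL_S(w):=\frac1n\sum_i\ell(w;z_i)$. SGD starts at $w_1=0$ and iterates
\[
  w_{t+1}=w_t-\eta_t\nabla\ell(w_t;z_{j_t}),\qquad t=1,\dots,T .
\]
The step sizes are deterministic, and the indices $j_t$ are uniform on
$[n]:=\{1,\dots,n\}$, independent of each other and of $S$. We write
$\cF_t:=\sigma(S,j_1,\dots,j_t)$ and $\bar\eta:=\max_t\eta_t$. The gradient noise
\[
  \epsilon_t:=\nabla\ell(w_t;z_{j_t})-\nabla\cL_S(w_t)
\]
satisfies $\EE[\epsilon_t\mid\cF_{t-1}]=0$. Norms are Euclidean unless marked
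otherwise.

\subsection{Noise Model and Assumptions}

Fix $\beta>1$ and let $\psi(u):=\log^\beta(1+u)$.

\begin{assumption}[$\beta$-heavy-tailed noise]\label{asm:noise}
There is $K>0$ such that
$\EE[e^{\psi(\|\epsilon_t\|/K)}\mid\cF_{t-1}]\le2$ almost surely for each
$t\le T$.
\end{assumption}

\begin{assumption}[Regularity]\label{asm:smooth}
For every $z$, the map $\nabla\ell(\cdot;z)$ is $b$-Lipschitz and
$\|\nabla\ell(0;z)\|\le b'$. Almost surely, $\cL_S(0)-\inf\cL_S\le\Delta_0$.
\end{assumption}

Both assumptions are made by \citet{tong}. They also require a cap
$\eta_t\|\nabla\cL_S(w_t)\|\le G$ and nonincreasing step sizes. Our upper bounds
need neither, while our lower bound satisfies both.

\section{Main Results}\label{sec:main}

In Sections~\ref{sec:upper} and~\ref{sec:rate},
Assumptions~\ref{asm:noise} and~\ref{asm:smooth} hold and $0<\eta_t\le1/(2b)$.
The letter $C$ denotes constants that depend only on $\beta$.

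\subsection{High-Probability Bounds along the Trajectory}\label{sec:upper}

For $\delta\in(0,1)$, define the deterministic quantities
\begin{gather*}
  \Lambda:=\log\frac e\delta,\qquad
  Q:=K\max_{t\le T}\eta_t
  \exp\Big(\log^{1/\beta}\frac{e\Sigma_2}{\delta\eta_t^2}\Big),\qquad
  A:=\Delta_0+bK^2\Sigma_2+K^2\bar\eta\Lambda+bQ^2,\\
  R:=\sqrt{A\,(\Sigma_1+\Lambda^2/b)},\qquad
  D:=d\log\big(2+bR\sqrt n/K\big)+\Lambda .
\end{gather*}
Here $Q$ bounds the largest single noise step, $R$ is the radius of the
trajectory, and $D$ is an effective dimension.

\begin{theorem}\label{thm:opt}
With probability at least $1-\delta$,
\[
  \sum_{t\le T}\eta_t\|\nabla\cL_S(w_t)\|^2\le CA
  \qquad\text{and}\qquad \max_{t\le T+1}\|w_t\|\le CR .
\]
\end{theorem}

The function $u\mapsto u^{1/\beta}$ is subadditive, and
$\sqrt q\exp(\log^{1/\beta}(e/q))$ is bounded for $q\in(0,1]$. Taking
$q=\eta_t^2/\Sigma_2$ gives $Q^2\le CK^2\Sigma_2e^{2\log^{1/\beta}(1/\delta)}$.
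Hence $A=O(\Lambda+e^{2\log^{1/\beta}(1/\delta)}\Sigma_2)$, whereas Theorem~3.1
of \citet{tong} has $e^{2\log^{1/\beta}(T/\delta)}(\Lambda+\Sigma_2)$.

We next compare the empirical and population gradients. Let
\[
  \Gamma_1:=\frac{K^2D}{n}+\frac{(bR+b')^2D^2}{n^2},\qquad
  \Gamma_2:=\frac{K^2\Lambda}{n}+\frac{K^2\,T\min\{T,D\}}{n^2}.
\]
Set $\Gamma:=\min\{\Gamma_1,\Gamma_2\}$ if $T\le n/2$, and $\Gamma:=\Gamma_1$
otherwise.

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$,
\[
  \frac1{\Sigma_1}\sum_{t\le T}\eta_t\|\nabla\cL(w_t)-\nabla\cL_S(w_t)\|^2
  \le C\,\Gamma .
\]
\end{theorem}

\begin{remark}\label{rem:bounded}
The bound $\Gamma_2$ uses the fact that Assumption~\ref{asm:noise} holds for
almost every sample. Lemma~\ref{lem:bounded} shows that this forces the noise to
be bounded by $CK$ during the first $n/2$ steps. In this model, heavy tails can
appear only later in the run.
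\end{remark}

The two theorems together give our replacement for \eqref{eq:old}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$,
\[
  \cG_T\le C\Big(\frac{A}{\Sigma_1}+\Gamma\Big).
\]
\end{theorem}

In \eqref{eq:old}, the cumulative step size multiplies $d/n$. In $\Gamma_1$ it
multiplies only $(D/n)^2$, which permits a much longer run in low dimension.

\subsection{Learning Rate and Horizon}\label{sec:rate}

\begin{corollary}\label{cor:rate}
Let $n\ge3$ and $d\ge1$, and take $T=\lfloor\rho^{-2}/2\rfloor$ and
$\eta_t=1/(2b\sqrt T)$. With probability at least $1-1/n$,
\[
  \cG_T=O\big(\rho(n,d)\big),
\]
where the constant depends only on $\beta,b,b',K,\Delta_0$.
\end{corollary}

The three regimes are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Dimension & Order of $T$ & Rate $\rho$\\
\midrule
$d\log n\le n^{1/2}$ & $(n/(d\log n))^2$ & $d\log n/n$\\
$n^{1/2}\le d\log n\le n^{4/5}$ & $(n^2/(d\log n))^{2/3}$ & $(d\log n/n^2)^{1/3}$\\
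$n^{4/5}\le d\log n$ & $n^{4/5}$ & $n^{-2/5}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$, $d\ge6$, $T\ge1$ and $\frac12\ge\eta_1\ge\dots\ge\eta_T>0$. Then there
are a finitely supported $P$ and a loss on $\RR^d$ such that:
\begin{enumerate}
\item[(i)] Assumptions~\ref{asm:noise} and~\ref{asm:smooth} hold with
  $b=b'=K=\Delta_0=1$ for every $\beta>1$. Moreover $\|\nabla\ell\|\le\frac12$
  everywhere, and every $\cL_S$ attains its minimum.
\item[(ii)] $\cG_T\ge c\,\rho(n,d)$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

Thus the worst-case rate of optimally tuned SGD is $\Theta(\rho)$. On the class
in (i), one-pass SGD achieves $\EE\,\cG_n=O(n^{-1/2})$ \citep{ghadimi}. Sampling
with replacement is therefore strictly worse once $d\log n\gg\sqrt n$.

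\section{Conclusion}

Under the $\beta$-heavy-tailed model, the population stationarity rate of SGD is
given by \eqref{eq:rho}, and $\beta$ affects only the constant. The tuned
algorithm makes many passes when $d\log n\ll\sqrt n$, and it stops well before
one pass when $d\log n\gg\sqrt n$.

The lower bound concerns the weighted average $\cG_T$ and deterministic
nonincreasing schedules, and the hard loss depends on the schedule. We do not
prove lower bounds for $d\le5$, for adaptive step sizes, or for the best iterate.

\appendix

\section{General Lemmas}

\begin{lemma}[{\citealp[Theorem 3.4]{pinelis}, in Bernstein form}]\label{lem:pin}
Let $(d_i)$ be martingale differences in a Euclidean space. Suppose that, almost
surely, $\|d_i\|\le M$ and the conditional second moments of the $\|d_i\|$ sum to
at most $v$. Then for $x>0$, with probability at least $1-2e^{-x}$,
\[
  \max_k\Big\|\sum_{i\le k}d_i\Big\|\le\sqrt{2vx}+Mx .
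\]
\end{lemma}

We need two facts about $\psi$. First, $u^2(1+\psi(u))e^{-\psi(u)/2}$ is bounded
because $\beta>1$. Writing $\psi_t:=\psi(\|\epsilon_t\|/K)$,
Assumption~\ref{asm:noise} therefore gives a constant $\sigma=CK$ with
\begin{equation}\label{eq:sigma}
  \EE\big[\|\epsilon_t\|^2(1+\psi_t)e^{\psi_t/2}\mid\cF_{t-1}\big]\le\sigma^2 .
\end{equation}
Second, $\psi(u)/u$ is bounded on $(0,\infty)$ and eventually decreasing. Hence,
as in \citet{tong},
\begin{equation}\label{eq:chord}
  u\,\psi(m)/m\le\psi(u)+C\qquad(0\le u\le m).
\end{equation}

Define
\[
  \xi(w;z):=\nabla\ell(w;z)-\nabla\cL(w),\qquad
  s(w)^2:=\frac1n\sum_i\|\nabla\ell(w;z_i)-\nabla\cL_S(w)\|^2 .
\]
Both $\xi(\cdot;z)$ and $s$ are $2b$-Lipschitz, and $\EE_z\xi(w;z)=0$. Since
$s(w_t)^2=\EE[\|\epsilon_t\|^2\mid\cF_{t-1}]$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:empvar}
  s(w_t)\le\sigma\quad\text{almost surely, for all }t\le T.
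\end{equation}

\begin{lemma}\label{lem:bounded}
Let $W_0:=\{w:\|\xi(w;z)\|\le3\sigma\text{ for $P$-a.e. }z\}$, a deterministic
set. If $T\le n/2$, then almost surely $w_t\in W_0$ and
$\|\xi(w_t;z_i)\|\le3\sigma$ for all $t\le T$ and $i\in[n]$.
\end{lemma}

\begin{proof}
Fix $t\le T$. Condition on $j_1,\dots,j_{t-1}$ and on the examples with these
indices. This fixes $w_t$, and the remaining examples, at least $n/2+1$ of them,
are still i.i.d.\ from $P$. By Fubini's theorem, for almost every value of the
conditioning, \eqref{eq:empvar} holds with conditional probability one.

Let $p\ne q$ lie in the support of the law of $\nabla\ell(w_t;z)$, $z\sim P$, and
let $0<\varepsilon<\|p-q\|/2$. The remaining examples contain at least $n/4$
disjoint pairs. With positive probability, every pair has one gradient within
$\varepsilon$ of $p$ and the other within $\varepsilon$ of $q$. On that event,
\[
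  \sigma^2\ge s(w_t)^2\ge\frac14\cdot\frac{(\|p-q\|-2\varepsilon)^2}{2}.
\]
So the support has diameter at most $\sqrt8\,\sigma$. Since $\nabla\cL(w_t)$ is
the mean of this law, $w_t\in W_0$.

Finally, take a countable dense subset of $W_0$ and use continuity in $w$. This
shows that $P$-a.e.\ $z$ satisfies $\sup_{w\in W_0}\|\xi(w;z)\|\le3\sigma$, which
gives the second claim.
\end{proof}

\section{Proofs of the Upper Bounds}

Dividing $\delta$ by an absolute constant changes $\Lambda,Q,A,R,D$ by factors
that depend only on $\beta$. It therefore suffices to prove each theorem with
failure probability $O(\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $\EE_t$ for $\EE[\,\cdot\mid\cF_{t-1}]$, and let
\[
  F_t:=\cL_S(w_t)-\inf\cL_S,\qquad g_t:=\nabla\cL_S(w_t),\qquad
  X_t:=-\eta_t\ip{g_t}{\epsilon_t}+b\eta_t^2\|\epsilon_t\|^2 .
\]
Smoothness and $b\eta_t\le1/2$ give
\begin{equation}\label{eq:descent}
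  \|g_t\|^2\le2bF_t,\qquad F_{t+1}\le F_t-\tfrac12\eta_t\|g_t\|^2+X_t .
\end{equation}
Put $p_t:=\delta\eta_t^2/\Sigma_2$ and $m_t:=Q/(K\eta_t)$, and let $I_t$ be the
indicator of $\{\eta_t\|\epsilon_t\|\le Q\}$. The definition of $Q$ gives
$\psi(m_t)\ge\log(e/p_t)\ge\Lambda$. By Markov's inequality,
$\EE_t(1-I_t)\le p_t$. Thus all $I_t$ equal $1$ with probability at least
$1-\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
  \|\EE_t[I_t\epsilon_t]\|=\|\EE_t[(1-I_t)\epsilon_t]\|\le\sigma\sqrt{p_t}.
\end{equation}

\emph{Exponential moment.} Let $J:=C_1A$ and $\lambda:=4\Lambda/J$, where
$C_1\ge576$ is chosen below. The constants $C$ in this step do not depend on
$C_1$. Suppose $F_t\le J$. If $I_t=1$, then $J\ge576\,bQ^2$ and \eqref{eq:chord}
give
\[
  \lambda\big(\eta_t\|g_t\|\|\epsilon_t\|+b\eta_t^2\|\epsilon_t\|^2\big)
  \le3\lambda\sqrt{bJ}\,\eta_t\|\epsilon_t\|
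  \le\frac{\Lambda}{2}\cdot\frac{\|\epsilon_t\|/K}{m_t}
  \le\frac{\psi_t}2+C .
\]
This bounds both $\lambda|X_t|$ and $\lambda b\eta_t^2\|\epsilon_t\|^2$.
Consequently,
\[
  I_t\lambda^2X_t^2e^{\lambda|X_t|}
  \le C\big(\lambda^2\eta_t^2\|g_t\|^2+\lambda b\eta_t^2\big)
  \|\epsilon_t\|^2(1+\psi_t)e^{\psi_t/2}.
\]
Also, by \eqref{eq:bias},
\[
  \EE_t[I_tX_t]\le\tfrac18\eta_t\|g_t\|^2+2\sigma^2\eta_tp_t+b\sigma^2\eta_t^2 .
\]
Now use $e^y\le1+y+\frac12y^2e^{|y|}$, the bound \eqref{eq:sigma}, and
$\lambda\eta_t\sigma^2\le4\sigma^2/(C_1K^2)$. For $C_1$ large enough, on
$\{F_t\le J\}$,
\begin{equation}\label{eq:mgf}
  \EE_t[I_te^{\lambda X_t}]\le
  \exp\big(\lambda(\tfrac14\eta_t\|g_t\|^2+r_t)\big),\qquad
  r_t:=C\sigma^2(b\eta_t^2+\eta_tp_t).
\end{equation}
Since $\sum_tr_t\le CA$, we may also require $\Delta_0+\sum_tr_t\le J/2$.

\emph{Stopping.} Let $\nu$ be the first $k\le T$ with
$F_{k+1}+\frac14\sum_{t\le k}\eta_t\|g_t\|^2>J$, and $\nu=\infty$ if there is
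none. Then $F_t\le J$ for $t\le\min\{\nu,T\}$. By \eqref{eq:mgf},
\[
  Z_k:=\prod_{t\le\min\{k,\nu\}}I_t
  \exp\big(\lambda(X_t-\tfrac14\eta_t\|g_t\|^2-r_t)\big)
\]
is a nonnegative supermartingale with $Z_0=1$. If $\nu\le T$ and all $I_t=1$,
summing \eqref{eq:descent} gives $Z_T\ge e^{\lambda J/2}=e^{2\Lambda}$. Hence
$\PP(\nu\le T)\le2\delta$, which proves the first claim.

\emph{Radius.} We have $w_{k+1}=-\sum_{t\le k}\eta_t(g_t+\epsilon_t)$. On
$\{\nu=\infty\}$, $\sum_t\eta_t\|g_t\|\le\sqrt{4J\Sigma_1}$. Apply
Lemma~\ref{lem:pin} to $\eta_t(I_t\epsilon_t-\EE_t[I_t\epsilon_t])$ with
$M=2Q$, $v=\sigma^2\Sigma_2$ and $x=\Lambda$. By \eqref{eq:bias}, the centering
terms have total norm at most $\sigma\sqrt{\Sigma_2}$. So, except with
probability $2\delta$,
\[
  \max_k\Big\|\sum_{t\le k}\eta_t\epsilon_t\Big\|
  \le\sigma\sqrt{2\Sigma_2\Lambda}+2Q\Lambda+\sigma\sqrt{\Sigma_2}
  \le C\Lambda\sqrt{A/b}. \qedhere
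\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\mathcal B$ be the centered ball of radius $CR$ from Theorem~\ref{thm:opt}.
It contains the trajectory with probability at least $1-\delta$. Put
$\varepsilon:=K/(b\sqrt n)$. Every subset of $\mathcal B$ contains an
$\varepsilon$-net of itself with at most $\mathcal N:=(1+2CR/\varepsilon)^d$
points. Set $x:=\log\mathcal N+\Lambda$, so that $x\le CD$.

\emph{The bound $\Gamma_1$.} Fix $w\in\mathcal B$ and write
\[
  \xi_i:=\xi(w;z_i),\qquad \bar\xi:=\frac1n\sum_i\xi_i,\qquad
  v:=\EE\|\xi_1\|^2,\qquad
  \hat v:=\frac1n\sum_i\|\xi_i\|^2=s(w)^2+\|\bar\xi\|^2 .
\]
We have $\|\xi_i\|\le M:=2(CbR+b')$, and $\|\xi_i\|^2$ has variance at most
$M^2v$. Two applications of Lemma~\ref{lem:pin} show that, with probability at
least $1-4e^{-x}$,
\[
  \|\bar\xi\|^2\le\frac{4vx}{n}+\frac{2M^2x^2}{n^2},\qquad
  v-\hat v\le\sqrt{\frac{2M^2vx}{n}}+\frac{M^2x}{n}\le\frac v2+\frac{2M^2x}{n}.
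\]
These imply $\|\bar\xi\|^2\le8(s(w)^2+\|\bar\xi\|^2)x/n+18M^2x^2/n^2$. If
$x\le n/16$, we move the term in $\|\bar\xi\|^2$ to the left. Otherwise we use
$\|\bar\xi\|\le M$. In both cases,
\begin{equation}\label{eq:eb}
  \|\nabla\cL_S(w)-\nabla\cL(w)\|^2\le\frac{16\,s(w)^2x}{n}+\frac{256M^2x^2}{n^2}.
\end{equation}
With probability at least $1-4\delta$, \eqref{eq:eb} holds on a whole
$\varepsilon$-net of $\mathcal B$. If $w$ is a net point within $\varepsilon$ of
$w_t$, then $s(w)\le\sigma+2K$ by \eqref{eq:empvar}. Passing from $w$ to $w_t$
changes $\nabla\cL_S-\nabla\cL$ by at most $2K/\sqrt n$. Hence
$\|\nabla\cL_S(w_t)-\nabla\cL(w_t)\|^2\le C\Gamma_1$ for all $t\le T$.

\emph{The bound $\Gamma_2$.} Let $T\le n/2$. Condition on the indices, which
leaves $S$ i.i.d., and let $I:=\{j_1,\dots,j_T\}$. Split
\[
  n\big(\nabla\cL_S(w_t)-\nabla\cL(w_t)\big)
  =\sum_{i\in I}\xi(w_t;z_i)+\sum_{i\notin I}\xi(w_t;z_i).
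\]
By Lemma~\ref{lem:bounded}, the first sum has norm at most $3\sigma T$. If
$D\le T$, we also apply Lemma~\ref{lem:pin} at each point of an $\varepsilon$-net
of the deterministic set $W_0\cap\mathcal B$. With probability at least
$1-2\delta$,
\[
  \sup_{w\in W_0\cap\mathcal B}\Big\|\sum_{i\in I}\xi(w;z_i)\Big\|
  \le3\sigma(\sqrt{2Tx}+x)+2b\varepsilon T\le CK\sqrt{TD}.
\]
So, except with probability $O(\delta)$, the first sum has squared norm at most
$CK^2T\min\{T,D\}$ for every $t\le T$.

For the second sum, condition further on $(z_i)_{i\in I}$. This fixes
$w_1,\dots,w_T\in W_0$. Equip $(\RR^d)^T$ with the Euclidean norm
$\|a\|_\eta^2:=\Sigma_1^{-1}\sum_t\eta_t\|a_t\|^2$. The vectors
$(\xi(w_t;z_i))_{t\le T}$, $i\notin I$, are independent and centered, with
$\|\cdot\|_\eta$-norm at most $3\sigma$. By Lemma~\ref{lem:pin}, their sum has
squared norm at most $CK^2n\Lambda$ with probability at least $1-\delta$. (If
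$\Lambda>n$, the triangle inequality gives this.) Dividing both estimates by
$n^2$ yields $C\Gamma_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use $\|\nabla\cL\|^2\le2\|\nabla\cL_S\|^2+2\|\nabla\cL-\nabla\cL_S\|^2$ with
Theorems~\ref{thm:opt} and~\ref{thm:gen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\delta=1/n$. We have $n^{4/5}/4\le T\le n^2$, $\Sigma_1\asymp1/\rho$ and
$\Sigma_2=1/(4b^2)$. Since $\exp(\log^{1/\beta}(enT))=n^{o(1)}$, both $Q$ and
$\bar\eta\Lambda$ are $O(1)$. Therefore
\[
  A=O(1),\qquad A/\Sigma_1=O(\rho),\qquad R^2=O(1/\rho),\qquad D=O(d\log n).
\]
If $d\log n<\sqrt n$, then $\rho=d\log n/n$ and
$\Gamma_1=O(\rho+\rho^{-1}\rho^2)=O(\rho)$. Otherwise $\rho\ge n^{-1/2}$, so
$T\le n/2$, and either $\rho^5=n^{-2}$ or $\rho^3=d\log n/n^2$. In that case,
\[
  \Gamma_2=O\Big(\frac{\log n}{n}
  +\frac{\min\{\rho^{-4},\,\rho^{-2}d\log n\}}{n^2}\Big)=O(\rho).\qedhere
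\]
\end{proof}

\section{Proof of the Lower Bound}

In this appendix all constants are absolute and $n$ is sufficiently large. All
$o(\cdot)$ terms are uniform in $d$, $T$ and the schedule. We use
$\log n/n\le\rho\le n^{-2/5}$ freely.

Fix a smooth radial bump $\varphi$ with values in $[0,1]$, equal to $1$ where
$\|\cdot\|\le1/2$ and to $0$ where $\|\cdot\|\ge1$. We use the same radial
profile in every dimension, so its gradient and Hessian have absolutely bounded
operator norms.

\subsection{Normalization}

In each case below we give a compact convex set $\Omega$ and a function $f(w;z)$.
On the $1$-neighborhood of $\Omega$, the quantities $|f|$, $\|\nabla f\|$ and the
Lipschitz constant of $\nabla f$ will be bounded by an absolute constant,
whatever the schedule. Unused coordinates are zero on $\Omega$.

The function $\operatorname{dist}(\cdot,\Omega)^2$ has a $2$-Lipschitz gradient.
Hence, for a large absolute $C_0\ge1$, the loss
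\[
  \ell(w;z):=C_0^{-1}f(w;z)\,\varphi\big(\operatorname{dist}(w,\Omega)^2\big)
\]
is compactly supported and $1$-smooth, with $|\ell|\le\frac12$ and
$\|\nabla\ell\|\le\frac12$. Then $\|\epsilon_t\|\le1$. Since $\psi(1)\le\log2$,
part (i) of Theorem~\ref{thm:lower} follows.

On $\Omega$, SGD for $\ell$ coincides with SGD for $f$ with step sizes
$h_t:=\eta_t/C_0\le\frac12$. Let
\[
  H:=\sum_{t\le T}h_t,\qquad V:=\sum_{t\le T}h_t^2,\qquad \bar f:=\EE_zf(\cdot;z).
\]
It remains to show that, with probability at least $9/10$, the iterates stay in
$\Omega$ and
\begin{equation}\label{eq:goal}
  \sum_{t\le T}h_t\|\nabla\bar f(w_t)\|^2\ge c\rho H .
\end{equation}

\subsection{Short or Noisy Schedules}

\paragraph{Case 1: $H\le56/\rho$.}
Use one coordinate $v$, with $f=-v/\sqrt{1+H}$ and $\Omega=[0,\sqrt{1+H}]$. The
iterates stay in $\Omega$, and the squared gradient is $1/(1+H)\ge\rho/57$.

\paragraph{Case 2: $H>56/\rho$ and $V\ge\rho H$.}
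Let $z$ be a uniform sign, $f=v^2/2-zv$ and $\Omega=[-1,1]$. With
$\zeta_t:=z_{j_t}$, we have $v_{t+1}=v_t+h_t(\zeta_t-v_t)\in\Omega$. Since
$(\zeta_t-v_t)^2\ge\frac12-v_t^2$,
\[
  v_{t+1}^2-v_t^2\ge2h_tv_t\zeta_t-3h_tv_t^2+h_t^2/2 .
\]
Let $\mu$ be the sample mean, $U:=\sum_th_tv_t^2$ and
$M:=\sum_th_tv_t(\zeta_t-\mu)$. Summing and using $2\mu v_t\ge-\mu^2-v_t^2$ gives
\[
  1\ge2M-\mu^2H-4U+V/2 .
\]
With probability at least $0.95$ we have $\mu^2\le20/n$, and then
$\mu^2H\le20V/(\rho n)\le V/8$. Hoeffding's lemma, applied conditionally at each
step, gives $\EE e^{-M-U/2}\le1$. So $2M\ge-U-6$ with probability at least
$1-e^{-3}>0.95$. On both events, $5U\ge3V/8-7\ge V/4$, because $V\ge56$. Since
$\bar f'(v)=v$, this proves \eqref{eq:goal}.

\subsection{Schedules That Overfit}

The remaining case is
\begin{equation}\label{eq:case3}
  H>56/\rho\ge56\,n^{2/5},\qquad V<\rho H .
\end{equation}
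We build a loss on which SGD records a sum of examples at a very small scale,
converts its sign pattern into a direction, and amplifies that direction. The
direction then switches on a gradient whose population mean is zero and whose
empirical mean is at least of order $\sqrt\rho$.

\paragraph{Step 1: a biased sign pattern.}
Set
\[
  N:=\lfloor\min\{10^{-4}n,\ \rho^{-2}\}\rfloor,\qquad
  k:=\min\{N,\ \lfloor d\log n/100\rfloor\}.
\]
Each of $n^2$, $\rho^{-4}$, $nd\log n$ and $\rho^{-2}d\log n$ is at least
$\rho n^2$. Therefore
\begin{equation}\label{eq:Nk}
  Nk\ge c\rho n^2,\qquad Nk/n\to\infty,\qquad k\to\infty .
\end{equation}
Call the sum of the $h_t$ over a set of steps its \emph{duration}. By
\eqref{eq:case3}, any $N+1$ or fewer steps have duration at most
$\sqrt{(N+1)V}\le\sqrt{2H/\rho}<H/5$. In particular $T>N+1$.

Let $P$ be uniform on $\{\pm e_1,\dots,\pm e_k\}\subset\RR^k$, and define
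\[
  X:=\sum_{i\le n}z_i,\qquad Y:=\sum_{t\le N}z_{j_t}.
\]
Both lie in $\mathcal C:=\{-n,\dots,n\}^k$. Signs are taken coordinatewise, with
$\sign0:=1$.

\begin{lemma}\label{lem:sign}
With probability at least $0.95$,
$\ \ip X{\sign X}\ge\ip X{\sign Y}\ge\sqrt{Nk}/10$.
\end{lemma}

\begin{proof}
The first inequality always holds. Let $W_i$ be the number of $t\le N$ with
$j_t=i$. Put $I:=\{i:W_i\ge1\}$, $X':=\sum_{i\in I}z_i$ and
$Z:=Y-X'=\sum_i(W_i-1)_+z_i$. Since
$\ip{X'}{\sign Y}\ge\|Y\|_1-\|Z\|_1$,
\[
  \ip X{\sign Y}\ge\|X'\|_1-2\|Z\|_1+\ip{X-X'}{\sign Y}.
\]
Both $\EE\|Z\|^2$ and $\EE(N-|I|)$ are at most
$\EE\sum_iW_i(W_i-1)\le N^2/n\le10^{-4}N$. By Markov's inequality, except with
probability $0.0402$, we have $|I|\ge N/2$ and
$\|Z\|_1\le\sqrt k\|Z\|\le0.05\sqrt{Nk}$.

Condition on indices with $|I|\ge N/2$. Each coordinate of $X'$ has second moment
$\alpha:=|I|/k\ge1/2$ and fourth moment at most $\alpha+3\alpha^2\le5\alpha^2$.
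By H\"older's inequality, its mean absolute value is at least $\sqrt{\alpha/5}$.
Thus $\EE\|X'\|_1\ge\sqrt{Nk/10}$. The Efron--Stein inequality gives
$\operatorname{Var}\|X'\|_1\le2N$. So $\|X'\|_1\ge0.3\sqrt{Nk}$ except with
probability $O(1/k)$.

Given the indices and $(z_i)_{i\in I}$, the term $\ip{X-X'}{\sign Y}$ is a sum of
at most $n$ independent uniform signs. It is at least $-0.1\sqrt{Nk}$ except with
probability $100n/(Nk)$. The lemma now follows from \eqref{eq:Nk}.
\end{proof}

\paragraph{Step 2: the loss.}
Let
\[
  m:=\lfloor(d-2)/2\rfloor,\qquad r:=n^{1/10},\qquad
  \theta:=e^{-n^{1/3}},\qquad a:=\theta^7 .
\]
Since $d\ge6$, we have $m-1\ge d/7$. The construction has three ingredients.

\emph{An encoding.} Let $\Phi:\RR^k\to\RR^m$ be linear and send $e_1,\dots,e_k$
to distinct vectors of the form $(2n+1)^qe_p$, with $p\in[m]$ and integer
$0\le q\le\log n$. There are at least $m\log n\ge k$ such vectors. By uniqueness
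of balanced expansions in base $2n+1$, $\Phi$ maps $\mathcal C$ injectively into
$\mathbb Z^m$. For each example, $\|\Phi z\|\le B:=(2n+1)^{\log n}$. Note that
$\theta$ times any fixed power of $nB$ is $o(1)$.

\emph{A codebook.} A maximal $(4/r)$-separated subset of the unit ball of
$\RR^{m-1}$ has at least $(r/4)^{m-1}\ge2^k$ points. Lifting it to the upper
hemisphere gives unit vectors $c_x\in\RR^m$, $x\in\{\pm1\}^k$, with
$\|rc_x-rc_{x'}\|\ge4$ for $x\ne x'$. For $s\ge0$ we have
$|r-s|\le\|sc_x-rc_{x'}\|$, so the triangle inequality gives
\begin{equation}\label{eq:ray}
  \|sc_x-rc_{x'}\|\ge2\qquad(x\ne x',\ s\ge0).
\end{equation}

\emph{A radial speed.} On $[0,r+1]$, let
\[
  \gamma(s):=\min\{s,\ r-s,\ \max\{1/r,\ s-r+2\}\}.
\]
This function is $1$-Lipschitz, with $\gamma(0)=0$, $|\gamma|\le1$ and
$\int_0^{r+1}|\gamma|\le4$. It satisfies $\gamma(s)\ge\min\{s,1/r\}$ on
$[0,r-\frac12]$ and $\gamma(s)=r-s$ on $[r-1,r+1]$.

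Write $w=(\tau,u,y,v)\in\RR\times\RR^m\times\RR^m\times\RR$ and take
\[
  \Omega:=[0,2]\times\{\|u\|\le1\}\times\{\|y\|\le r\}\times[-1,1].
\]
The coordinate $\tau$ serves as a clock. Fix an absolute $\omega\in(0,1]$ with
$\omega\sup\|\nabla\varphi\|\le1/4$, and define
\begin{align}
  f(w;z):={}&-\frac1n\int_0^\tau\min\{1,2-s\}\,ds\notag\\
  &-aG_1(\tau)\ip{\Phi z}{u}
   -a^3G_2(\tau)\sum_{p\in\mathcal C}\varphi\big(3(u/a-\Phi p)\big)
   \ip{c_{\sign p}}{y}\label{eq:gated}\\
  &-\int_0^{\|y\|}\gamma(s)\,ds+\frac{v^2}2
   -\omega v\sum_{x\in\{\pm1\}^k}\varphi(y-rc_x)\ip zx .\notag
\end{align}
The smooth gates $G_1,G_2\ge0$ are chosen in Step~3. They and their first two
derivatives will be bounded by $\theta^{-4}$.

Within each of the two sums, the bumps have disjoint supports. On the
$1$-neighborhood of $\Omega$, the two gated terms in line \eqref{eq:gated} and
their first two derivatives are therefore bounded by
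\begin{equation}\label{eq:small}
  O(a\theta^{-4}B)+O(a^3a^{-2}\theta^{-4}r)\le\theta^2 .
\end{equation}
The radial term has gradient $-\gamma(\|y\|)y/\|y\|$. This is Lipschitz with an
absolute constant, because $\gamma$ is $1$-Lipschitz and $\gamma(0)=0$. The other
terms also have absolutely bounded values, gradients and smoothness, since
$|\ip zx|=1$. So the normalization applies. Moreover $\EE z=0$, and hence
\begin{equation}\label{eq:popgrad}
  \partial_v\bar f(w)=v .
\end{equation}

\paragraph{Step 3: recording the sign pattern.}
We choose the gates so that the following holds with probability $1-o(1)$.
\begin{quote}
$(\ast)$ After an initial duration of at most $H/5+5$, spent in $\Omega$, the
clock has passed the supports of both gates, $v=0$, and $y=sc_x$ with
$a^3/2\le s\le1/r$, where $x$ is $\sign Y$ or $\sign X$.
\end{quote}
Let $\tau_t^\circ:=\frac1n\sum_{s<t}h_s$ and $\kappa:=\theta/(4n)$. Note that
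$\tau^\circ_{N+2}<1/2$. Note also that $y$ and $v$ stay zero until a step with
$G_2(\tau_t)\ne0$ is taken.

\emph{(a) Suppose $h_{N+1}\ge\theta$.} The schedule is nonincreasing, so
$h_t\ge\theta$ for $t\le N+1$, and $\tau_1^\circ,\dots,\tau_{N+2}^\circ$ are
$4\kappa$-separated. Take
\[
  G_1(\tau):=\sum_{t\le N}\frac1{h_t}
  \varphi\Big(\frac{\tau-\tau_t^\circ}{\kappa}\Big),\qquad
  G_2(\tau):=\frac1{h_{N+1}}
  \varphi\Big(\frac{\tau-\tau_{N+1}^\circ}{\kappa}\Big).
\]
The gates and their first two derivatives are $O(n^2\theta^{-3})\le\theta^{-4}$.
Both gates are locally constant at each $\tau_t^\circ$ with $t\le N+2$, so
$\tau_t=\tau_t^\circ$ for these $t$.

Each step $t\le N$ adds exactly $a\Phi z_{j_t}$ to $u$. Thus $\|u\|\le aNB\le1$
throughout, and $u_{N+1}=a\Phi Y$. At step $N+1$, only the bump $p=Y$ is active,
and it is locally equal to $1$. Hence $y_{N+2}=a^3c_{\sign Y}$, and $(\ast)$ holds
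surely.

\emph{(b) Suppose $h_{N+1}<\theta$.} Then $h_t<\theta$ for all $t\ge N+1$. Put
$\tau^*:=\tau_{N+1}^\circ$. Let $G_1$ take values in $[0,n]$, vanish outside
$[\tau^*,\tau^*+1/n]$, and equal $n$ on $[\tau^*+\kappa,\tau^*+1/n-\kappa]$. Its
first two derivatives can be taken to be $O(n\kappa^{-2})\le\theta^{-4}$. Let
$G_2(\tau):=\varphi(n(\tau-\tau^*)-3)$, which is supported in
$[\tau^*+2/n,\tau^*+4/n]$.

The gates and their derivatives vanish for $\tau\le\tau^*$, so
$\tau_{N+1}=\tau^*$. By \eqref{eq:small}, as long as $w_t\in\Omega$ and
$\tau_t\le1$,
\[
  \tau_{t+1}-\tau_t=(1+O(\theta))\,h_t/n .
\]
So the steps that start in a subinterval of $[\tau^*,\tau^*+4/n]$ of length $l/n$
have duration $l+O(\theta)$. In particular,
$\sum_th_tG_1(\tau_t)=n(1+O(\theta))$. While the clock crosses the support of
$G_1$, only $\tau$ and $u$ move, and $\|u\|\le2anB\le1$. The iterates thus stay in
$\Omega$, and afterwards
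\[
  \frac ua-\Phi X
  =O(\theta)\,\Phi X+\sum_th_tG_1(\tau_t)\,\Phi\Big(z_{j_t}-\frac Xn\Big).
\]
The first term has norm $O(\theta nB)=o(1)$. The second is a martingale sum,
because $\tau_t$ is $\cF_{t-1}$-measurable. Its second moment is at most
$2\theta n^2B^2=o(1)$. Hence $\|u/a-\Phi X\|<1/6$ with probability $1-o(1)$.

On this event, only the bump $p=X$ is active, and it is locally equal to $1$.
While the clock crosses the support of $G_2$, $u$ therefore stays fixed, and
$y_t=s_tc_{\sign X}$ with
\[
  s_{t+1}=s_t+h_t\big(\gamma(s_t)+a^3G_2(\tau_t)\big).
\]
This phase has duration at most $3$, and $0\le\gamma(s)\le s$ for small $s$. Thus
$s_t\le3e^3a^3\le1/r$, and the last sum in $f$ is inactive. Since $G_2=1$ for a
duration of at least $1/2$, the phase ends with $s_t\ge a^3/2$. This proves
$(\ast)$.

\paragraph{Step 4: amplification.}
Assume $(\ast)$. From then on, $\tau$ is nondecreasing in $[0,2]$, the gates
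vanish, and $u$ is fixed. Suppose $y_t=s_tc_x$ with $0\le s_t\le r$, and
$|v_t|\le\omega$. By \eqref{eq:ray}, only the bump centered at $rc_x$ can be
active. Hence
\begin{equation}\label{eq:v}
  v_{t+1}=(1-h_t)v_t+h_t\,\omega\,\varphi\big((s_t-r)c_x\big)\ip{z_{j_t}}x
  \in[-\omega,\omega].
\end{equation}
The $y$-gradient of the last term of $f$ is parallel to $c_x$ and has norm at
most $1/4$. It is nonzero only if $r-1<s_t<r-\frac12$, where
$\gamma(s_t)\ge\frac12$. So $y_{t+1}=s_{t+1}c_x$, with
\[
  \tfrac12h_t\gamma(s_t)\le s_{t+1}-s_t\le\tfrac32h_t\gamma(s_t)\le r-s_t .
\]
By induction, the iterates stay in $\Omega$ and $s_t$ is nondecreasing.

While $s_t<1/r$, each step multiplies $s_t$ by at least
$1+h_t/2\ge e^{h_t/4}$. This lasts for a duration of at most
$4\log(2/a^3)+1=O(n^{1/3})$. After that, each step adds at least $h_t/(2r)$ until
$s_t\ge r-\frac12$, which takes a duration of at most $2r^2+1$. Both durations
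are $o(H)$ by \eqref{eq:case3}.

Let $t_1$ be the first index with $\sum_{t<t_1}h_t\ge H/2$. It is deterministic,
and $\sum_{t\ge t_1}h_t\ge H/3$. We have shown that $s_t\in[r-\frac12,r]$ for all
$t\ge t_1$, so the bump in \eqref{eq:v} equals $1$ at these steps.

\paragraph{Step 5: the population gradient.}
The vector $x$, the event in $(\ast)$ and the event in Lemma~\ref{lem:sign} are
$\cF_{t_1-1}$-measurable. Condition on $\cF_{t_1-1}$ and suppose both events
occur. The variables $\ip{z_{j_t}}x$, $t\ge t_1$, are then i.i.d.\ with values
$\pm1$. By Lemma~\ref{lem:sign} and \eqref{eq:Nk}, their mean is
\[
  \mu:=\ip Xx/n\ge\sqrt{Nk}/(10n)\ge c\sqrt\rho .
\]
Sum \eqref{eq:v} over $t\ge t_1$ and apply Chebyshev's inequality. With
conditional probability at least $0.99$,
\[
  \sum_{t\ge t_1}h_tv_t
  =\omega\sum_{t\ge t_1}h_t\ip{z_{j_t}}x+v_{t_1}-v_{T+1}
  \ge\omega\Big(\frac{\mu H}3-10\sqrt V-2\Big).
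\]
By \eqref{eq:case3}, both $\sqrt V\le\sqrt{\rho H}$ and the constant $2$ are
$o(\sqrt\rho\,H)$. The right-hand side is therefore at least $c'\sqrt\rho\,H$. By
\eqref{eq:popgrad} and the Cauchy--Schwarz inequality,
\[
  \sum_{t\le T}h_t\|\nabla\bar f(w_t)\|^2\ge\sum_{t\ge t_1}h_tv_t^2
  \ge\frac1H\Big(\sum_{t\ge t_1}h_tv_t\Big)^2\ge c'^2\rho H .
\]
The total failure probability is at most $0.05+0.01+o(1)<0.1$. This proves
\eqref{eq:goal} in the last case and completes the proof of
Theorem~\ref{thm:lower}. \qed

\end{document}
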